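# Competitive Control with Non-Quadratic Costs by Adaptive Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of a linear system under arbitrary disturbances, judged against the best control sequence in hindsight. Constant competitive ratios are known for quadratic costs. We determine when they exist for a convex state cost $\Phi(\|x\|)$ and a convex control cost $\Psi(\|u\|)$ of polynomial growth. A competitive controller exists *if and only if* no controllable eigenvalue lies outside the closed unit disk, or $\Psi/\Phi$ is bounded. In the first case the ratio depends only on the system and the growth exponents. The guarantee covers fuel costs, and it extends to saturating actuators if the online actuator is stronger by a constant factor.

The main step is an online algorithm that is constant-competitive with offline $\ell_1$ trend filtering of any fixed order, uniformly in the penalty and the dimension. For that problem every linear filter has an infinite ratio, and refitting the trend filter in each round has ratio $\Omega(n)$. Our algorithm builds on the restart principle of Baby and Wang (2019): change the averaging window when a thresholded wavelet coefficient certifies that the comparator has paid for the change.

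## 1 Introduction

Rejecting disturbances with little effort is one of the oldest tasks in control. Competitive analysis poses it without a model of the disturbance:

- A linear system is driven by an arbitrary sequence $w_1,\dots,w_n$. Can a controller that sees only the past and present come within a constant factor of one that knows the whole sequence?

For quadratic costs the answer is yes (Goel and Wierman, 2019; Shi et al., 2020), and the optimal ratio is known (Goel and Hassibi, 2023).

Many control costs are not quadratic. A thruster burns fuel in proportion to $\|u\|$, and a real actuator saturates (Athans and Falb, 1966; Nagahara et al., 2016). The same structure appears in statistics. Trend filtering (Kim et al., 2009; Tibshirani, 2014) minimizes a squared error plus the fuel used by a chain of integrators.

Under such costs the right reaction time depends on the size of the disturbance. With a fuel cost, a large error should be corrected at once, while a small one should be watched for a long time. To our knowledge, no finite competitive ratio was known even for a double integrator with a fuel cost. This paper characterizes the systems and costs for which a finite ratio is possible.

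### 1.1 Problem Setup

All sequences vanish at times $t\le0$ unless stated otherwise. Let $z$ be the delay, $(zf)_t=f_{t-1}$, and let $\Delta=1-z$. Write $\Phi[f]=\sum_{t=1}^n\Phi(\|f_t\|)$, and likewise $\Psi[f]$.

> **Online control.**
> 1. Real matrices $A$ of size $d\times d$ and $B$ of size $d\times d'$ are fixed. Norms are Euclidean.
> 2. For $t=1,\dots,n$, the controller observes $w_t$ and picks $u_t$. The state becomes $x_t=Ax_{t-1}+Bu_t+w_t$.
> 3. The controller pays $\Phi[x]+\Psi[u]$.

We reduce this problem to the following one, which corresponds to a chain of $k$ integrators.

> **Online tracking of order $k$.**
> 1. A normed space and an integer $k\ge1$ are fixed.
> 2. For $t=1,\dots,n$, the player observes a target $y_t$ and picks a point $x_t$.
> 3. The player pays $\Phi[y-x]+\Psi[\Delta^kx]$.

In either problem, $\mathrm{OPT}$ is the infimum of the cost when the whole input is known. A policy is *$c$-competitive* if it pays at most $c\cdot\mathrm{OPT}$ for every horizon and input.

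The *trend filtering costs* are $\Phi(s)=s^2$ and $\Psi(s)=\lambda s$. We write $\rho_c$ for the spectral radius of $A$ on the reachable subspace $\mathcal R=\mathrm{range}[B,AB,\dots,A^{d-1}B]$, with $\rho_c=0$ if $\mathcal R=\{0\}$.

### 1.2 Assumptions

- **(A1)** The system and the costs are known. The online and offline players both start at rest.
- **(A2)** $\Phi:[0,\infty)\to[0,\infty)$ is convex and vanishes exactly at $0$. For some $p\ge1$, $\Phi(cs)\le c^p\Phi(s)$ for all $c\ge1$ and $s\ge0$. We call such a function a cost of *polynomial growth*.
- **(A3)** $\Psi:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, with $\Psi(0)=0$. It is finite at some positive point and is not identically zero.

A common starting state is standard in competitive analysis. For trend filtering it means that the first $k$ differences are charged too. Assumption (A2) allows all powers $s^p$ with $p\ge1$, their sums, and the Huber loss. Assumption (A3) also allows dead zones and hard limits on the control. Nothing is assumed about the input, and the horizon need not be known.

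### 1.3 Our Results

- We give a tracking policy, RAFT (**R**estarted **A**veraging with **F**ading **T**ransients). It is competitive with offline trend filtering, with a ratio that depends only on the order (Theorem 1 and Corollary 1).
- We show that linear filters and repeated refitting both fail on this problem (Proposition 1).
- We extend the guarantee to every linear system with $\rho_c\le1$ and every control cost satisfying (A3) (Theorem 2).
- We prove a converse, which gives an exact characterization for costs of polynomial growth (Theorem 3).
- On noisy targets, RAFT attains the minimax estimation rate up to logarithms, while using only a constant multiple of the target's fuel budget (Theorem 4).

## 2 Related Work

Our question comes from competitive online optimization, and our method comes from nonparametric forecasting.

**Adaptive restarts.** Baby and Wang (2019) forecast a noisy sequence of bounded variation by online averaging. They restart the average when soft-thresholded Haar coefficients become large. By the shrinkage property of Donoho (1995), each restart certifies variation in the signal, and this bounds the number of restarts. They also show that linear forecasters are suboptimal. Baby and Wang (2020) treat higher orders. Neither paper charges the learner for the roughness of its own output or proves a competitive ratio.

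We use their principle of certifying a restart and then charging for it. Two further ingredients are needed. The threshold must follow the comparator's unknown rate of spending, and a restart must not create a costly jump.

**Smoothed online optimization.** For a norm penalty on first differences, general convex hitting costs admit ratio $2$ on the line (Bansal et al., 2015) and $O(d)$ in dimension $d$ (Sellke, 2020; Argue et al., 2021). Dimension-free ratios hold under growth or conditioning assumptions (Chen et al., 2018; Argue et al., 2020; Zhang et al., 2026). In particular, constant ratios for trend filtering with $k=1$ are known. That theory does not lift to higher orders.

**Example 1.** Suppose hitting costs may vary freely. Let them vanish until round $n$, when they force $x_n=1$ or $x_n=-1$. For one of the two signs, an online player pays at least $\lambda$ in fuel. A single impulse in round $1$ costs the offline player $\lambda/\binom{n+k-2}{k-1}$. So no ratio is finite when $k\ge2$.

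**Competitive control.** Table 1 lists the closest results for systems with memory. Regret bounds for general convex costs are also available (Agarwal et al., 2019), but they compare with linear policies.

| | State or hitting cost | Control cost | Competitive ratio |
|---|---|---|---|
| Shi et al. (2020) | strongly convex | squared Euclidean | constant, depending on curvature |
| Lin et al. (2021) | strongly convex, smooth | strongly convex, smooth | near $1$, given predictions |
| Goel and Hassibi (2023) | quadratic | quadratic | optimal constant |
| This paper | polynomial growth | polynomial growth | finite exactly as in Theorem 3 |

*Table 1: Competitive guarantees for systems with memory. The first two rows allow time-varying costs.*

**Other sources of technique.** Comparing estimates at neighboring bandwidths is Lepski's method (Lepski et al., 1997). Offline near-minimizers of variational problems have been built from wavelet thresholding (Cohen et al., 1999) and from covering arguments (Kislyakov and Kruglyak, 2013).

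The absence of exponentially unstable modes is the classical condition for stabilization with bounded controls (Sussmann et al., 1994). That literature also switches gains across nested regions (Wredenhagen and Bélanger, 1994). Homogeneous feedback gives nonlinear gain bounds for integrator chains (Andrieu et al., 2008). These control results concern stability and gain, and do not compare with the offline optimum.

## 3 Main results

### 3.1 Limitations of Linear Filters and of Refitting

Two policies suggest themselves for online trend filtering. One applies a linear filter. The other solves the offline problem on $y_1,\dots,y_t$ and plays the last fitted value.

**Proposition 1.** *Consider scalar tracking with the trend filtering costs.*

*(a) No policy that is linear in $y$ is competitive.*

*(b) For $k=2$, refitting has competitive ratio $\Omega(n)$ at horizon $n$.*

*Proof of (a).* Suppose the policy maps $y\ne0$ to $x$. On the input $sy$ it pays
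$$s^2\|y-x\|_2^2+\lambda s\|\Delta^kx\|_1,$$
while $\mathrm{OPT}\le\min\{s^2\|y\|_2^2,\ \lambda s\|\Delta^ky\|_1\}$. A finite ratio forces $x=0$ as $s\to0$ and $x=y$ as $s\to\infty$, a contradiction. ∎

Part (b) is proved in Appendix D. The fitted curves are smooth, but the sequence of their endpoints is not.

### 3.2 Policy

The policy uses constants $\Lambda$ and $\beta$ that depend only on $k$ and $p$. They are fixed in Appendix A. We need the following notation.

- **Levels.** For $m\in\mathbb Z$, set
$$\gamma_m=\Lambda^m,\qquad h_m=\Phi^{-1}(\gamma_m),\qquad a_m=\sup\{s:\Psi(s)\le\gamma_m\},\qquad \ell_m=\big\lceil (h_m/a_m)^{1/k}\big\rceil .$$
A budget of $\gamma_m$ per round pays for an error $h_m$ or a thrust $a_m$. That thrust removes that error in about $\ell_m$ rounds.

- **Averages.** Let $S_\ell=(1+z+\dots+z^{\ell-1})/\ell$. Let $P_\ell$ be the Taylor polynomial of degree $k-1$ at $s=0$ of $\big[\ell(1-(1-s)^{1/\ell})/s\big]^{k+1}$. Set
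$$T_\ell=S_\ell^{k+1}\,P_\ell(1-z^\ell),\qquad Y^m=T_{\ell_m}y .$$
Here $P_\ell$ is evaluated at $1-z^\ell$. The filter $T_\ell$ is causal and reproduces polynomials of degree below $k$. So $Y^{m+1}-Y^m$ is a wavelet coefficient with $k$ vanishing moments.

- **Thresholds.** Let $|f|_{m,t}=\max_{0\le i<k}\ell_m^i\|\Delta^if_t\|/h_m$. Level $m$ *fires* at time $t$ if
$$|Y^{m+1}-Y^m|_{m,t}>\beta\qquad\text{or}\qquad\|\Delta^kY^m_t\|>\beta a_m .$$

- **Bins.** Time is divided into bins, each with a level $\mu$. A bin is *full* once it has lasted $3k\ell_\mu$ rounds.

> **RAFT.** Input: an initial level $\mu_0$.
>
> Open a bin of level $\mu_0$ at time $0$, with transient $e=0$. In each round $t\ge1$, let $\mu$ be the current level, observe $y_t$, and do the following.
>
> 1. **Restart rule.** If some level $m\ge\mu$ fires at $t$, take the highest such $m$ and open a bin of level $m+1$.
> 2. Otherwise, if the current bin is full, open a new bin. Its level is $\mu$ if level $\mu-1$ fired at $t-1$ or $t$, and $\mu-1$ if not.
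> 3. If a bin was opened, update $\mu$ and set $s=t$. Let $\pi$ be the polynomial sequence on $\mathbb Z$, of degree below $k$, that equals $x-Y^\mu$ at times $s-k,\dots,s-1$. Replace the transient by $e=T_{\ell_\mu}(\pi\,\mathbf 1_{(-\infty,s)})$.
> 4. Play $x_t=Y^\mu_t+e_t$.

Within a bin the policy follows one moving average. Changing the window would make the output jump, so step 3 adds a transient that matches the current position and its differences and then fades to zero. A restart replaces the old transient with a new one, which keeps thrusts from piling up.

The input $\mu_0$ needs no tuning. Appendix B shows how to choose it online.

### 3.3 Competitive Ratio of RAFT

**Theorem 1.** *Under (A1)–(A3), there is a constant $c=c(k,p)\ge1$ such that, in every normed space and for every $n$ and $y$, RAFT satisfies*
$$\Phi[y-x]+\Psi[\Delta^kx/c]\le c\cdot\mathrm{OPT}.$$

*Proof sketch.* At level $\mu$, the restart rule keeps the thrust at $O(a_\mu)$ and the transient at $O(h_\mu)$. If level $m$ fires, then every comparator has spent more than $\gamma_m$ per round on a recent window of length about $\ell_m$. This pays for the new bin and for the descent that follows it. Windows of different levels overlap, but the amounts $\gamma_m\ell_m$ are geometric in $m$. A covering argument therefore charges each unit of the comparator's cost only $O(1)$ times. Appendices A and B give the proof. ∎

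**Corollary 1.** *If $\Psi$ also has polynomial growth, with exponent $q$, then RAFT is $c^{q+1}$-competitive. In particular, for every $\lambda>0$,*
$$\sum_{t\le n}\big(\|y_t-x_t\|^2+\lambda\|\Delta^kx_t\|\big)\le C_k\inf_{x^*}\sum_{t\le n}\big(\|y_t-x^*_t\|^2+\lambda\|\Delta^kx^*_t\|\big).$$

This follows from $\Psi[f]\le c^q\,\Psi[f/c]$.

**Remark 1 (Saturation).** Let $\Psi$ be $0$ on $[0,1]$ and infinite elsewhere. Then RAFT uses thrust at most $c$, and its error is within a factor $c$ of the best offline error with thrust at most $1$.

Some extra thrust is necessary. Take $k=1$, $y_1=0$, and $y_t=\pm t$ for $t\ge2$, with one common sign. Then $\mathrm{OPT}\le\Phi(1)$. For one of the two signs, an online player with unit thrust lags by at least $1$ in every round after the first.

To control a general system, we run one copy of RAFT for each Jordan block on the unit circle.

**Theorem 2.** *Assume (A1)–(A3) and $\rho_c\le1$. There are a constant $c=c(A,B,p)\ge1$ and a deterministic online controller such that, for every $n$ and $w$,*
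$$\Phi[x]+\Psi[u/c]\le c\cdot\mathrm{OPT}.$$

The proof is in Appendix C.

### 3.4 A lower bound for unstable systems

**Theorem 3.** *Let $\Phi$ and $\Psi$ have polynomial growth. A competitive controller exists if and only if*
$$\rho_c\le1\qquad\text{or}\qquad\sup_{s>0}\Psi(s)/\Phi(s)<\infty .$$
*The impossibility holds even if the controller is randomized, knows $n$, and is allowed an additive constant independent of $n$.*

The proof is in Appendix D. For the costs $\|x\|^p+\lambda\|u\|^q$ with $p\ne q$, the criterion is simply $\rho_c\le1$.

**Remark 2 (The price of acting first).** Suppose $w_t$ is revealed only after $u_t$ is chosen. The sequence $x-w$ obeys the same dynamics with disturbance $Aw_{t-1}$, which is known in time. So the bound of Theorem 2 holds with $\mathrm{OPT}+\Phi[w]$ in place of $\mathrm{OPT}$. The extra term is unavoidable: if the $w_t$ carry independent random signs, convexity gives $\mathbb E\,\Phi[x]\ge\Phi[w]$. This parallels the extra term that Baby and Wang (2019) found in passing from smoothing to forecasting.

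### 3.5 The adaptivity of RAFT to noisy targets

RAFT sees its input only through averages, so it also filters noise.

**Theorem 4.** *Consider scalar tracking with the trend filtering costs. Let $y=\theta+Z$, where the $Z_t$ are independent, centered and $\sigma$-subgaussian. Set*
$$\tau=\sigma\sqrt{2\log(2n^2/\delta)},\qquad \gamma_*=(\tau^{4k}/\lambda^2)^{1/(2k-1)},$$
*and take any $\mu_0$ with $\gamma_{\mu_0}\le\gamma_*$. With probability at least $1-\delta$,*
$$\|x-\theta\|_2^2+\lambda\|\Delta^kx\|_1\le C_k\big(\mathrm{OPT}(\theta)+n\gamma_*\big),$$
*where $\mathrm{OPT}(\theta)$ is the optimum for the noiseless target.*

Suppose $\|\Delta^k\theta\|_1\le V$, so that $\mathrm{OPT}(\theta)\le\lambda V$. Choosing $\lambda$ to make $\lambda V=n\gamma_*$ gives
$$\|x-\theta\|_2^2=O\Big(n^{\frac{2k-1}{2k+1}}V^{\frac2{2k+1}}\tau^{\frac{4k}{2k+1}}\Big),\qquad\|\Delta^kx\|_1=O(V).$$
Under the usual scaling $V\asymp n^{1-k}$, the first bound is the minimax rate $n^{1/(2k+1)}$ up to logarithms (Tibshirani, 2014). Baby and Wang (2019, 2020) already attain this rate online, without knowing $V$. The addition here is the second bound: the causal estimate is itself smooth.

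### 3.6 Fast computation

**Proposition 2.** *Given $n$ and $\varepsilon>0$, a variant of RAFT satisfies Theorem 1 with an additive term $c\varepsilon$. For fixed $k$ and $p$, and given the level parameters, it uses*
$$O\big(1+\log_+(n\Phi(\bar y)/\varepsilon)\big)$$
*vector operations per round, where $\bar y=\max_t\|y_t\|$.*

Theorem 4 and Proposition 2 are proved in Appendix E.

## 4 Concluding Discussion

We characterized when a linear system can be controlled competitively under convex costs of polynomial growth. The only obstruction is an exponentially unstable controllable mode together with a control cost that the state cost does not dominate. The positive result rests on restarts that are certified by thresholded wavelet coefficients and charged to the offline optimum.

Our constants are large and grow quickly with $k$. The optimal ratio remains open, even for the double integrator with a fuel cost. We also do not cover hard constraints on the state, or general costs that see only part of the state.

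## A Proof of useful lemmas

In Appendices A and B, $C$ denotes a constant depending only on $k$ and $p$. Call a polynomial in $z$ an *$\ell$-average* if its degree is below $2k\ell$ and its coefficients are at most $C_k/\ell$ in absolute value.

**Lemma 1 (Filters).**

*(a) For $0\le i\le k$, the filter $F_{\ell,i}=\ell^i\Delta^iT_\ell$ is an $\ell$-average. It equals $S_\ell$ times a polynomial whose absolute coefficients sum to at most $C_k$.*

*(b) For $0\le i<k$, we have $\Delta^i(1-T_\ell)=\ell^{k-i}G_{\ell,i}\Delta^k$, where $G_{\ell,i}$ is an $\ell$-average and $G_{1,i}=0$.*

*Proof.* The coefficient of $s^j$ in $\ell(1-(1-s)^{1/\ell})/s$ is
$$\frac{1}{(j+1)!}\prod_{i=1}^j(i-1/\ell)\in[0,1].$$
So the coefficients of $P_\ell$ are bounded in terms of $k$. Since $\ell\Delta S_\ell=1-z^\ell$,
$$F_{\ell,i}=(1-z^\ell)^i\,S_\ell^{k+1-i}\,P_\ell(1-z^\ell).$$
This proves (a).

For $z$ near $1$ and $s=1-z^\ell$, the function that defines $P_\ell$ equals $S_\ell(z)^{-(k+1)}$. Hence $1-T_\ell$ vanishes to order $k$ at $z=1$, and so it is divisible by $\Delta^k$.

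The coefficients of $(1-T_\ell)/\Delta^{k-i}$ arise from those of $1-T_\ell$ by $k-i$ cumulative summations. The first summation gives numbers bounded by $C_k$. Each later one multiplies the bound by at most $2k\ell$. So the coefficients are at most $C_k\ell^{k-i-1}$, as required. Finally, $T_1=1$. ∎

In particular, $T_\ell\pi=\pi$ for every polynomial sequence $\pi$ of degree below $k$.

**Lemma 2 (Transients).** *There is $\kappa=\kappa(k)\ge1$ with the following property. Let $\pi$ have degree below $k$, with $\|\Delta^i\pi_{s-1}\|\le E\ell^{-i}$ for $0\le i<k$. Then $e=T_\ell(\pi\mathbf 1_{(-\infty,s)})$ satisfies:*

- *$e_t=\pi_t$ for $t<s$;*
- *$e_t=0$ for $t\ge s+2k\ell$;*
- *$\|\Delta^ie_t\|\le\kappa E\ell^{-i}$ for $t\ge s$ and $0\le i\le k$.*

*Proof.* The first claim follows from causality and $T_\ell\pi=\pi$. The second follows from the degree of $T_\ell$. For $0\le j\le2k\ell$, Newton's formula gives
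$$\|\pi_{s-1-j}\|\le\sum_{i<k}\binom ji\|\Delta^i\pi_{s-1}\|\le\exp(2k)\,E.$$
Now apply Lemma 1(a) to $\Delta^ie=\ell^{-i}F_{\ell,i}(\pi\mathbf 1_{(-\infty,s)})$. ∎

We fix $\Lambda=\lceil(2^{k+1}\kappa)^{pk}\rceil$. Note that $\Lambda^{-1/p}\le1/2$.

**Lemma 3 (Levels).** *For all $m\in\mathbb Z$ and $j\ge0$:*

*(a) $0<a_m<\infty$, $\Psi(a_m)\le\gamma_m$ and $h_m\le\ell_m^ka_m$. If $\ell_m>1$, then $\ell_m^ka_m\le2^kh_m$.*

*(b) $\Lambda^{j/p}\le h_{m+j}/h_m\le\Lambda^j$ and $1\le a_{m+j}/a_m\le\Lambda^j$.*

*(c) $\ell_{m+1}\le2\Lambda\ell_m$ and $\ell_{m-j}\le2\Lambda^{j(1-1/p)}\ell_m$. Hence $\gamma_{m-j}\ell_{m-j}\le2\Lambda^{-j/p}\gamma_m\ell_m$.*

*(d) $|f|_{m+j,t}\le(2\kappa)^{-j}|f|_{m,t}$.*

*Proof.* Part (a) follows from (A3) and the definitions. For $c\ge1$, convexity gives $\Phi(cs)\ge c\Phi(s)$ and $\Psi(cs)\ge c\Psi(s)$. Together with (A2), this gives (b).

The number $\ell_m$ lies between $\max\{1,(h_m/a_m)^{1/k}\}$ and twice that value. So (b) gives (c), and also
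$$\ell_{m+j}/\ell_m\le2(h_{m+j}/h_m)^{1/k}.$$
For $i<k$ and $j\ge1$, it follows that
$$\Big(\frac{\ell_{m+j}}{\ell_m}\Big)^i\frac{h_m}{h_{m+j}}\le2^k\Big(\frac{h_m}{h_{m+j}}\Big)^{1/k}\le2^k\Lambda^{-j/(pk)}\le(2\kappa)^{-j}.$$
This is (d). ∎

By Lemmas 1(a) and 3, level $m$ cannot fire at time $t$ once $h_m\ge C\max_{s\le t}\|y_s\|$. So the restart rule is well defined. Let $\mu_t$ be the level used in round $t$. By construction,
$$\text{no level } m\ge\mu_t\text{ fires at time }t.\tag{1}$$

**Lemma 4 (Restarts are smooth).** *In every round, with $\mu=\mu_t$,*
$$|x-Y^{\mu}|_{\mu,t}\le2\kappa\beta,\qquad\|\Delta^kx_t\|\le(1+2\kappa)\beta a_{\mu}.$$

*Proof.* We show by induction that every bin, with level $\mu$ and start $s$, satisfies
$$|x-Y^\mu|_{\mu,s-1}\le2\beta.\tag{2}$$

First we check that (2) gives the lemma inside that bin. We have $x-Y^\mu=e$ from time $s-k$ to the end of the bin. Lemma 2 with $E=2\beta h_\mu$ gives the first bound. With Lemma 3(a), it also gives $\|\Delta^ke_t\|\le2\kappa\beta a_\mu$. Adding $\|\Delta^kY^\mu_t\|\le\beta a_\mu$, which holds by (1), gives the second bound.

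Inequality (2) is trivial for the first bin. Suppose a bin of level $\mu$ is followed at time $s$ by a bin of level $\mu'$.

If $\mu'>\mu$, write
$$x-Y^{\mu'}=(x-Y^\mu)-\sum_{m=\mu}^{\mu'-1}(Y^{m+1}-Y^m).$$
Use the first bound and (1), both at time $s-1$, and then Lemma 3(d):
$$|x-Y^{\mu'}|_{\mu',s-1}\le\frac{2\kappa\beta}{2\kappa}+\beta\sum_{j\ge1}(2\kappa)^{-j}\le2\beta .$$

If $\mu'\le\mu$, the old bin was full, so $x=Y^\mu$ in its last $k$ rounds. For $\mu'=\mu$, the left side of (2) is zero. For $\mu'=\mu-1$, it is at most $\beta$, because level $\mu-1$ did not fire at $s-1$. ∎

Now fix a comparator $x^*$ of finite cost, and set
$$r=y-x^*,\qquad v=\Delta^kx^*,\qquad g_t=\Phi(\|r_t\|)+\Psi(\|v_t\|),\qquad J^*=\sum_{t\le n}g_t .$$
Let $L=4k\Lambda$, and let $W_m(t)$ be the window of $L\ell_m$ consecutive integers that ends at $t$. Call level $m$ *quiet at $t$* if the average of $g$ over $W_m(t)$ is at most $\gamma_m$. Otherwise call the pair $(m,t)$ *loud*.

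**Lemma 5 (Firing is a certificate).** *There is $C_0=C_0(k,p)$ such that, whenever level $m$ is quiet at $t$,*
$$|Y^{m'}-x^*|_{m,t}\le C_0\quad\text{for } m'\in\{m,m+1\},\qquad\|\Delta^kY^m_t\|\le C_0a_m .$$

*Proof.* By Jensen's inequality, the averages of $\|r\|$ and $\|v\|$ over $W_m(t)$ are at most $h_m$ and $a_m$.

Let $\ell=\ell_{m'}$, which is within a factor $2\Lambda$ of $\ell_m$. An $\ell$-average evaluated at $t$ uses only times in $W_m(t)$. It therefore maps $r$ to a vector of norm at most $Ch_m$, and $v$ to one of norm at most $Ca_m$.

For $i<k$, Lemma 1 gives
$$\Delta^i(T_\ell y-x^*)=\ell^{-i}F_{\ell,i}\,r-\ell^{k-i}G_{\ell,i}\,v .$$
The last term vanishes if $\ell=1$. Otherwise $\ell^ka_m\le\ell^ka_{m'}\le2^k\Lambda h_m$. This proves the first bound.

For the second, take $\ell=\ell_m$. Then $\Delta^kT_\ell y=\ell^{-k}F_{\ell,k}\,r+F_{\ell,0}\,v$, and $h_m\le\ell^ka_m$. ∎

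We take $\beta\ge2C_0$. Then *a level that fires is loud*, whichever comparator we chose.

**Lemma 6 (Counting certificates).** *Let $\mathcal F$ be a set of loud pairs $(m,t)$ with $1\le t\le n$. Suppose that distinct pairs of the same level $m$ have times at least $\ell_{m+1}$ apart. Then*
$$\sum_{(m,t)\in\mathcal F}\gamma_{m+1}\ell_{m+1}\le CJ^* .$$

*Proof.* It suffices to treat finite $\mathcal F$. Go through the pairs in order of decreasing level. Select a pair if its window is disjoint from all windows selected so far. Every window then meets a selected window of equal or higher level.

Fix a selected window $I$ of level $\mu$, and let $m=\mu-j$ with $j\ge0$. The pairs of level $m$ whose windows meet $I$ have their times in a range of length at most $L\ell_\mu+L\ell_m$. By the separation and Lemma 3(c), they contribute at most
$$\gamma_{m+1}\big(\ell_{m+1}+L\ell_\mu+L\ell_m\big)\le C\Lambda^{-j/p}\gamma_\mu\ell_\mu .$$
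The sum over $j$ is at most $C\gamma_\mu|I|$. Since $I$ is the window of a loud pair, this is at most $C\sum_{t\in I}g_t$. The selected windows are disjoint, so summing over them finishes the proof. ∎

## B Proof of Theorem 1

**The cost of one round.** Let $M=M_t$ be the smallest level $M\ge\mu_t$ that is quiet at $t$. It exists because $J^*<\infty$. By Lemma 5, (1), Lemma 4 and Lemma 3(b),
$$\begin{aligned}\|y_t-x_t\|&\le\|r_t\|+\|x^*_t-Y^M_t\|+\sum_{m=\mu_t}^{M-1}\|Y^{m+1}_t-Y^m_t\|+\|Y^{\mu_t}_t-x_t\|\\&\le\|r_t\|+Ch_M .\end{aligned}$$
Take $c\ge(1+2\kappa)\beta$. Then (A2) and Lemma 4 give
$$\Phi(\|y_t-x_t\|)+\Psi(\|\Delta^kx_t\|/c)\le C(g_t+\gamma_{M_t}).\tag{3}$$

**From $M_t$ to $\mu_t$.** Either $M_t=\mu_t$, or $(M_t-1,t)$ is loud. For each $m$, cover the loud times of level $m$ greedily from the left by disjoint intervals $[t,t+\ell_{m+1})$ that start at loud times. Lemma 6, applied to these starting points, gives
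$$\sum_{t\le n}\gamma_{M_t}\le\sum_{t\le n}\gamma_{\mu_t}+CJ^*.\tag{4}$$

**Charging the bins.** Call a bin *forced* if it is opened by the restart rule, or by step 2 without a change of level. Group each forced bin, and also the first bin, with the unforced bins that directly follow it.

Within a group, the levels are $\mu,\mu-1,\mu-2,\dots$. By Lemma 3(c), the group contributes at most
$$3k\sum_{j\ge0}\gamma_{\mu-j}\ell_{\mu-j}\le C\gamma_\mu\ell_\mu$$
to $\sum_t\gamma_{\mu_t}$.

If a forced bin of level $\mu$ starts at $s$, then level $\mu-1$ fired at $s-1$ or $s$. Assign that loud pair to the bin.

The level can fall only by one, and only after a full bin. Hence a full bin of level $\mu$ is completed between the starts of any two forced bins of level $\mu$. Their assigned times therefore differ by at least $3k\ell_\mu-1\ge\ell_\mu$. Lemma 6 yields
$$\sum_{t\le n}\gamma_{\mu_t}\le C\big(J^*+\gamma_{\mu_0}\ell_{\mu_0}\big).\tag{5}$$

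Combining (3)–(5) and taking the infimum over $x^*$ gives
$$\Phi[y-x]+\Psi[\Delta^kx/c]\le C\big(\mathrm{OPT}+\gamma_{\mu_0}\ell_{\mu_0}\big).$$

**Choosing $\mu_0$ online.** Suppose the optimum on the prefix observed so far is zero. By lower semicontinuity, $x^*=y$ has zero cost on this prefix. We claim that RAFT plays $x=y$ there for all sufficiently low $\mu_0$.

- If $\Psi$ vanishes only at $0$, then $y=0$ on the prefix and the claim is immediate.
- Otherwise the $a_m$ are bounded below, so $\ell_m=1$ and $Y^m=y$ at all low levels. Nothing fires, by Lemma 5 with $x^*=y$. So the level never rises, and all transients vanish.

We may thus play $x=y$ and postpone the choice of $\mu_0$ until the prefix optimum first takes a positive value $\varepsilon$. At that round, choose $\mu_0$ low enough for the claim and for $\gamma_{\mu_0}\ell_{\mu_0}\le\varepsilon$. Lemma 3(c) makes this possible. Simulating RAFT from the start with this $\mu_0$ reproduces the earlier plays. Since $\varepsilon\le\mathrm{OPT}$, the theorem follows after enlarging $c$. ∎

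## C Proof of Theorem 2

Here constants depend only on $A$, $B$ and $p$. Fix a comparator $(x^*,u^*)$ of finite cost $J^*$. Call a sequence $f$ *$\Phi$-cheap* if $\Phi[f]\le CJ^*$, and *$\Psi$-cheap* if $\Psi[f/C]\le CJ^*$.

Both properties are preserved by sums, by taking real parts, and by causal filters $F=\sum_{j\ge0}F_jz^j$ with $\sum_j\|F_j\|\le N=O(1)$. Indeed, Jensen's inequality gives $\Psi[Ff/N]\le\Psi[f]$. The same holds for $\Phi$, where (A2) removes the scaling.

**Step 0: reduction to a controllable system.** Split $x=x'+x''$ with $x'\in\mathcal R$ and $x''\perp\mathcal R$. The subspace $\mathcal R$ is $A$-invariant and contains the range of $B$. So $x''$ does not depend on the controls, and $\Phi[x'']\le J^*$.

The part $x'$ obeys the system restricted to $\mathcal R$. Its disturbance is the projection of $Ax''_{t-1}+w_t$ onto $\mathcal R$, which is known at time $t$. The comparator costs at most $J^*$ in this system. We may therefore assume that $(A,B)$ is controllable.

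**Step 1: myopic cancellation.** Let $u^0_t$ minimize $\Phi(\|w_t+Bu\|)+\Psi(\|u\|)$ over $u$. A minimizer exists by coercivity and lower semicontinuity. Set $w'=w+Bu^0$.

Compare $u^0_t$ with $u^*_t$, using $w+Bu^*=(I-Az)x^*$. This shows that $w'$ is $\Phi$-cheap and $u^0$ is $\Psi$-cheap. Moreover,
$$w'=(I-Az)x^*+q^*,\qquad\text{where } q^*=B(u^0-u^*)\text{ is $\Psi$-cheap}.$$

**Step 2: a causal decomposition.** We construct, online, a $\Phi$-cheap $\xi$ and a $\Psi$-cheap $q$ such that
$$w'=(I-Az)\xi+q.\tag{6}$$

Let $\mathsf J$ be a Jordan block of $A$, of size $k$ and with eigenvalue $\omega$. The matrix $I-\mathsf Jz$ has determinant $(1-\omega z)^k$. Its minors of order $k-1$ include the coprime polynomials $(1-\omega z)^{k-1}$ and $\pm z^{k-1}$. Up to units, its Smith form is therefore $\mathrm{diag}(1,\dots,1,(1-\omega z)^k)$.

Hence $I-Az=UDV$, where $U$ and $V$ are complex polynomial matrices with polynomial inverses. The matrix $D$ is diagonal, and each entry is either $1$ or $(1-\omega z)^k$ with $|\omega|\le1$. Put $f=U^{-1}w'$. Then
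$$f=D\eta^*+\nu^*,$$
where $\eta^*=Vx^*$ is $\Phi$-cheap and $\nu^*=U^{-1}q^*$ is $\Psi$-cheap, say with constant $C_1$.

We now split each coordinate as $f_i=D_i\eta_i+\nu_i$.

- *If $D_i=1$ or $|\omega|<1$,* take $\eta_i=D_i^{-1}f_i$ and $\nu_i=0$. The filter $D_i^{-1}$ is summable and $w'$ is $\Phi$-cheap, so $\eta_i$ is $\Phi$-cheap.

- *If $|\omega|=1$,* compute $y=D_i^{-1}f_i$ by causal recursion. Multiplying the $t$-th term of a sequence by $\omega^{-t}$ preserves norms and turns $D_i$ into $\Delta^k$. So we can run RAFT in $\mathbb C$, with costs $\Phi$ and $\Psi(\cdot/C_1)$, to obtain a tracker $\hat y$ of $y$ with thrust $D_i\hat y$. The comparator $D_i^{-1}\nu_i^*$ has error $\eta_i^*$ and thrust $\nu_i^*$, so it costs at most $CJ^*$. By Theorem 1, $\eta_i=y-\hat y$ is $\Phi$-cheap and $\nu_i=D_i\hat y$ is $\Psi$-cheap.

Then (6) holds with $\xi=\mathrm{Re}\,V^{-1}\eta$ and $q=\mathrm{Re}\,U\nu$.

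**Step 3: acting through $B$.** Since $q=w'-(I-Az)\xi$, the sequence $q$ is also $\Phi$-cheap. Choose $K$ so that $A+BK$ has spectral radius below $1$, and let
$$\zeta=(I-(A+BK)z)^{-1}q .$$
Then $\zeta$ is cheap in both senses. Play $u_t=u^0_t+K\zeta_{t-1}$. By (6),
$$(I-Az)(\xi+\zeta)=w'+BKz\zeta=w+Bu .$$
So the state is $x=\xi+\zeta$, which is $\Phi$-cheap, and $u$ is $\Psi$-cheap. The controller does not depend on the comparator, so we may take the infimum over $(x^*,u^*)$. ∎

## D Lower bound proofs

**Proof of Theorem 3.** If $\rho_c\le1$, apply Theorem 2 and the polynomial growth of $\Psi$.

If $\Psi/\Phi$ is bounded, follow Appendix C, but take $\xi=0$ and $q=w'$ in Step 2. This $q$ is $\Psi$-cheap because it is $\Phi$-cheap, with a constant that now depends on $\sup\Psi/\Phi$. No other step uses $\rho_c\le1$.

For the converse, let $\rho=\rho_c>1$ and $\sup\Psi/\Phi=\infty$. Choose a linear map $\varphi:\mathcal R\to\mathbb C$ and a unit vector $e\in\mathcal R$ with
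$$\varphi(Ax)=\omega\varphi(x),\qquad|\omega|=\rho,\qquad\varphi(e)=1 .$$
Let $b$ bound the norms of $\varphi$ and $\varphi\circ B$, and set $\alpha=(1-1/\rho)/(2b)$.

Fix any $N$ with $\alpha\rho^N\ge2$. Since $\Phi$ has polynomial growth and $\Psi/\Phi$ is unbounded, there is $s>0$ with
$$\sum_{j=0}^{N-1}\Phi(s\|A^je\|)\le\Psi(s).$$
Set $R=\rho^Ns/2$, and choose $H\ge d$ with $\Phi(\rho^HR/(2b))\ge\Psi(\alpha R)$.

The input consists of independent epochs of $N+1+H$ rounds. In the first round of an epoch the disturbance is $se$. In round $N+1$ it is $-sA^Ne$ if a fair coin shows heads, and $0$ otherwise. In all other rounds it is $0$.

*Offline cost.* On heads, the offline controller does nothing. The state returns to $0$ in round $N+1$, and the cost is at most $\Psi(s)$. On tails, it steers the state to $0$ within $d$ rounds, using states and controls of size $O(s)$. Since $\Phi(s)\le\Psi(s)$, every epoch costs at most $C\Psi(s)$, with $C$ independent of $N$ and $s$.

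*Online cost.* Condition on the controller's randomness and on the earlier coins. The two continuations agree through round $N$ of the epoch. Let $(\bar x,\bar u)$ be half their difference. This is a trajectory in $\mathcal R$ that starts at rest and receives the single disturbance $sA^Ne/2$ in round $N+1$. By convexity, its cost is at most the average cost of the two continuations.

If some $\|\bar u_t\|\ge\alpha R$, this cost is at least $\Psi(\alpha R)$. Otherwise,
$$|\varphi(\bar x_{N+1+H})|\ge\rho^H\Big(R-b\alpha R\sum_{j\ge0}\rho^{-j}\Big)=\rho^HR/2,$$
and the choice of $H$ gives the same bound. So each epoch costs the controller, in expectation, at least
$$\Psi(\alpha R)\ge\tfrac12\alpha\rho^N\,\Psi(s).$$
Using many epochs overcomes any additive constant. Since $N$ is arbitrary, no ratio is finite. ∎

**Proof of Proposition 1(b).** For $1\le i\le n$, let
$$y_i=bi+\epsilon(-1)^i,\qquad b=25\lambda/n^3,\qquad\epsilon=\lambda/(4n^2).$$
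The comparator $x^*_i=bi$ shows that $\mathrm{OPT}\le\lambda b+n\epsilon^2\le26\lambda^2/n^3$.

Fix $n/2\le t\le n$, and set
$$N_t=\sum_{i=1}^t i^2,\qquad O_t=\sum_{i=1}^t(-1)^ii=(-1)^t\lceil t/2\rceil,\qquad c_t=b-\frac{\lambda/2-\epsilon O_t}{N_t}.$$
We have $|\epsilon O_t|\le\lambda/4$ and $t^3/3\le N_t\le t^3$. Hence $c_t>0$ and $(b-c_t)t\ge\epsilon$.

We claim that the fit on $y_1,\dots,y_t$ is $i\mapsto c_ti$. The only nonzero second difference of this sequence is the first one. Put
$$D_j=2\sum_{i=j}^t(y_i-c_ti)(i-j+1).$$
The optimality conditions are $D_1=\lambda$ and $|D_j|\le\lambda$ for $j>1$. The first holds by the choice of $c_t$. The others hold because $D_{t+1}=0$ and
$$D_j-D_{j+1}=2\sum_{i=j}^t(y_i-c_ti)\ge2\big((b-c_t)t-\epsilon\big)\ge0 .$$
The fit is unique by strict convexity, so the claim follows.

Refitting therefore plays
$$x_t=c_tt=bt-\frac{3\lambda}{(t+1)(2t+1)}+\frac{\epsilon tO_t}{N_t}.$$
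The first two terms have second differences of size $O(\lambda/n^4)$. The last term alternates in sign and has magnitude at least $\epsilon/(2n)$. Its second differences thus have magnitude at least $\lambda/(2n^3)$. Summing over $n/2+2\le t\le n$ gives $\lambda\|\Delta^2x\|_1=\Omega(\lambda^2/n^2)$, which is $\Omega(n)\cdot\mathrm{OPT}$. ∎

## E Noisy targets and fast computation

**Proof of Theorem 4.** By a union bound, with probability at least $1-\delta$ every interval $I\subseteq[1,n]$ satisfies $|\sum_{t\in I}Z_t|\le\tau\sqrt{|I|}$. On this event, $|(S_\ell Z)_t|\le\tau/\sqrt\ell$ for all $\ell$ and all $t\le n$. Lemma 1(a) then gives
$$|(\Delta^iT_\ell Z)_t|\le C\tau\,\ell^{-i-1/2},\qquad0\le i\le k .$$

Let $m_*$ be the smallest level with $\gamma_{m_*}\ge\gamma_*$. For the trend filtering costs, $h_m=\sqrt{\gamma_m}$ and $a_m=\gamma_m/\lambda$. So for $m\ge m_*$,
$$h_m^2\ell_m\ge\lambda^{1/k}\gamma_m^{1-1/(2k)}\ge\tau^2 .$$
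At these levels, the noise changes $\Delta^iY^m_t$ and $\Delta^iY^{m+1}_t$ by at most $Ch_m\ell_m^{-i}$.

Now define $r=\theta-x^*$, and define $g$ and quietness accordingly. Lemma 5 holds for $m\ge m_*$ with a larger $C_0$, and we take $\beta$ to be at least twice this larger constant. Lemmas 4 and 6 are unaffected.

Repeat Appendix B with $\theta_t-x_t$ as the error and two changes.

1. Let $M_t$ be the smallest quiet level that is at least $\max\{\mu_t,m_*\}$. This adds at most $n\gamma_{m_*}$ to (4).
2. Groups whose first bin has level at most $m_*$ contribute at most $n\gamma_{m_*}$ to $\sum_t\gamma_{\mu_t}$ in total. These include the first group. Every other group is assigned a firing of level at least $m_*$, which is loud.

The total cost is at most $C(J^*+n\gamma_{m_*})$, and $\gamma_{m_*}\le\Lambda\gamma_*$. ∎

**Proof of Proposition 2.** Let $\mu_0$ be the largest level with $\gamma_{\mu_0}\le\varepsilon/n$. Whenever step 2 would go below $\mu_0$, open a bin of level $\mu_0$ instead. Statement (1) and Lemma 4 still hold. Rounds at level $\mu_0$ contribute at most $\varepsilon$ to $\sum_t\gamma_{\mu_t}$, and all other rounds are charged as in Appendix B.

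Only levels $m\ge\mu_0$ with $h_m\le C\max_{s\le t}\|y_s\|$ need to be tested. There are $O(1+\log_+(n\Phi(\bar y)/\varepsilon))$ of them. Since
$$T_\ell=\ell^{-(k+1)}(1-z^\ell)^{k+1}\,P_\ell(1-z^\ell)\,\Delta^{-(k+1)},$$
each $Y^m_t$ is a combination of $2k+1$ stored values of the $(k+1)$-fold cumulative sum of $y$. The transient equals $\pi-T_\ell(\pi\mathbf 1_{[s,\infty)})$, so it can be computed in the same way. ∎
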